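\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Trees, Cycles, and the Co-location of Multiple Concurrent Proposers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which latency geometries force concurrent block proposers to co-locate. Babel, Milionis, and Xue showed that on the unit interval, with a full-support user distribution and two-thirds quorums, four or more validators who both propose and attest are in pure equilibrium exactly when they share one location. We extend this theorem to every tree and every intersecting quorum system in which no validator has a veto, for all block times. We also prove a converse. Among finite networks, complete Riemannian manifolds, and convex subsets of finite-dimensional normed spaces, the theorem holds only on trees. Each of the other spaces has a strict four-cluster equilibrium for every $n\ge24$, with zero block time and a suitable full-support user distribution that has point masses. On a circle with uniform users, for every $n\ge 24$ and every block time, some pure equilibrium places a validator within distance $O(1/n)$ of every user.
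\end{abstract}

\section{Introduction}

A blockchain whose validators all operate from one region is exposed to that region's outages and regulators. Protocols with multiple concurrent proposers (MCP) let a user choose among several proposers in each slot~\cite{GNR25}, and one might hope that competition for users would pull validators apart.

Babel, Milionis, and Xue~\cite{BMX26} identified a force in the opposite direction. After a transaction reaches a proposer, it still has to reach a quorum, so a proposer who is far from her peers is slow even for her own neighbors. Their main theorem says that this force prevails. If $n\ge4$ validators on the unit interval both propose and attest, quorums are the sets of more than two thirds of them, and the user distribution has full support, then the pure equilibria are exactly the co-located configurations~\cite[Theorem~3.1]{BMX26}.

They observe that co-location is an equilibrium in every metric space. Their proof that there is no other pure equilibrium, however, sorts the validators from left to right and counts positions in that order. Real networks branch and contain cycles, and real quorums are usually weighted by stake. This raises two questions.

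\begin{question}
In which geometries must validators co-locate at equilibrium?
\end{question}
\begin{question}
Does co-location depend on equal votes or on the two-thirds threshold?
\end{question}

We answer the first question for three standard classes of spaces, and the second for all trees.

\begin{theorem}[Informal]
On a tree with full-support users, the pure equilibria are exactly the co-located configurations, provided that any two quorums intersect and no validator belongs to all of them. On every finite network, complete Riemannian manifold, or finite-dimensional convex normed domain that is not a tree, this fails under two-thirds quorums for some number of validators, block time, and full-support user distribution. On a circle it fails for uniform users, for all $n\ge24$ and all block times.
\end{theorem}

\subsection{Model}
We use the basic model of~\cite{BMX26}: validators both propose and attest, and there are no preconfirmations or faster intervalidator connections. A validator's \emph{quorum radius} is the time she needs to reach a quorum. A user's time to inclusion through a validator is the distance between them plus that validator's quorum radius. Each transaction goes to the validators who can include it earliest, and validators locate so as to maximize their shares of transactions. We allow the market to be a general metric space and the quorums to be a general set system.

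\subsection{Results}
Theorem~\ref{thm:trees} extends the co-location theorem to all trees and all intersecting, veto-free quorum systems. It is new on the interval as well, where it covers simple majorities and stake-weighted voting. The deviations that it uses to rule out other equilibria can be taken arbitrarily short.

Theorem~\ref{thm:converse} is the converse. It covers every finite network with a cycle, the sphere, and the plane under any norm. Its user distributions depend on $n$ and have point masses. Theorem~\ref{thm:ring} needs neither feature: on a circle with uniform users, it gives equilibria whose covering radius is within a constant factor of the best possible.

Finally, Proposition~\ref{prop:mixed} shows that the co-location theorem does not extend to mixed equilibria, even with four validators on the interval.

\subsection{Practical Takeaways}
Within the model, when latencies form a tree and users have full support, redesigning the voting rule cannot produce a dispersed pure equilibrium as long as quorums intersect. When the network has a cycle, geographic diversity can sustain itself without location rewards. Co-location remains an equilibrium there too, so our results show that a dispersed network can stay dispersed. They do not show that a concentrated network will spread out.

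\subsection{Related Work}

\subsubsection{Hotelling Spatial Competition}
Without the quorum radius and with zero block time, the model is Hotelling's location game~\cite{Hot29}, whose equilibria on the line and the circle were studied by Eaton and Lipsey~\cite{EL75}. In that game, trees do not force agglomeration. Eiselt and Laporte~\cite{EL93} show that three firms on a tree may have agglomerated equilibria, dispersed equilibria, or none. Fournier and Scarsini~\cite{FS19} study existence and efficiency of equilibria on networks, and D\"urr and Thang~\cite{DT07} characterize equilibria on discrete cycles. In these games, the cost of using one firm does not depend on where the others are. That dependence is the main difficulty here.

\subsubsection{Geographic Decentralization}
The closest work is~\cite{BMX26}. Besides the model, we use three of its observations: the triangle inequality makes co-location an equilibrium; a step that lowers one's quorum radius by the length of the step slows down no user; and, when attesters are fixed and all quorums have the same diameter, every location is dominated by a quorum midpoint. That paper also adds the gains of two long-range deviations to exclude one exceptional family of configurations. Our proof adds the gains of all short radius-reducing deviations in an arbitrary configuration, and the inequality that controls this sum (Lemma~\ref{lem:sum}) is the main new step.

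Other work uses different payoffs. Yang et al.~\cite{YOWZ25} study location incentives under a single proposer. \"Oz et al.~\cite{OWC26} model concurrent builders as players of a coverage game and study its welfare. Moallemi et al.~\cite{MPRS26} derive proposer profits from an auction with geographically dispersed information and find that competition separates proposers.

\section{Model}

The market is a metric space $(X,d)$. Users are distributed according to a Borel probability measure $\nu$, which has \emph{full support} if every nonempty open set has positive mass. There are $n\ge2$ validators, and a \emph{configuration} $v\in X^n$ lists their locations. It is \emph{co-located} if $v_1=\dots=v_n$.

\subsection{Markets}
A \emph{tree} is a real tree: a metric space in which any two points $x,y$ are joined by a unique arc $[x,y]$, and this arc is isometric to an interval. A \emph{finite network} is a finite connected graph with positive edge lengths and the shortest-path metric, where points in the interior of edges count as locations. Intervals and finite networks without cycles are trees. Riemannian manifolds are smooth, connected, and without boundary.

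\subsection{Quorums}
A \emph{quorum system} $\mathcal Q$ is a nonempty family of nonempty subsets of $[n]$ that is closed under supersets. It is \emph{intersecting} if any two quorums share a validator, and \emph{veto-free} if $[n]\setminus\{i\}\in\mathcal Q$ for every $i$.

The \emph{two-thirds rule} consists of the sets of size at least $m=\lfloor2n/3\rfloor+1$. It is intersecting, and it is veto-free exactly when $n\ge4$. More generally, suppose validators hold stakes summing to $1$ and a quorum is a set with stake greater than $q\in[1/2,1)$. This system is intersecting, and it is veto-free when every stake is less than $1-q$.

For $x,u\in X$, define
\[
R_v(x)=\min_{Q\in\mathcal Q}\max_{k\in Q}d(x,v_k),\qquad D_i(v)=R_v(v_i),\qquad L_i(u,v)=d(u,v_i)+D_i(v).
\]
Here $D_i$ is validator $i$'s quorum radius and $L_i$ is the time to inclusion, or latency, that she offers to a user at $u$. The function $R_v$ is $1$-Lipschitz.

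\subsection{Sophisticated and Retail Users}
Let $\Delta\ge0$ be the block time. For a vector $L\in\mathbb R^n$ of latencies, let $\sigma_i(L)=1/|\arg\min_kL_k|$ if $i\in\arg\min_kL_k$, and $\sigma_i(L)=0$ otherwise. Sophisticated users ($\Delta=0$) compare latencies exactly. Retail users ($\Delta>0$) send at a uniformly random time $\tau$ and compare the blocks that the validators can reach. Validator $i$'s share of a user is therefore
\[
\phi_i(L)=\begin{cases}\sigma_i(L)&\Delta=0,\\[2pt] \displaystyle\frac1\Delta\int_0^\Delta\sigma_i\Big(\big(\lceil(L_k+\tau)/\Delta\rceil\big)_{k\in[n]}\Big)\,\mathrm d\tau&\Delta>0.\end{cases}
\]
Her market share is $M_i(v)=\int_X\phi_i(L(u,v))\,\mathrm d\nu(u)$. We say that a validator \emph{wins} a transaction if she receives a positive share of it.

\subsection{Equilibrium}
A configuration $v$ is a \emph{pure equilibrium} if $M_i(x,v_{-i})\le M_i(v)$ for all $i$ and $x$. It is \emph{strict} if the inequality is strict whenever $x\ne v_i$. In a \emph{mixed equilibrium}, validators randomize independently and no deviation raises a validator's expected share.

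\section{Results}

We state the results and explain the ideas here. The appendices contain the proofs.

\subsection{Co-location on Trees}

\begin{theorem}\label{thm:trees}
Let $X$ be a tree, let $\nu$ have full support, let $\Delta\ge0$, and let $\mathcal Q$ be intersecting.
\begin{enumerate}
\item If $v$ is not co-located, then for every sufficiently small $\eps>0$, some validator strictly increases her market share by relocating a distance $\eps$.
\item If $\mathcal Q$ is also veto-free, then $v$ is a pure equilibrium if and only if it is co-located.
\end{enumerate}
\end{theorem}

Theorem~3.1 of~\cite{BMX26} is the case of $X=[0,1]$ and the two-thirds rule.

Suppose validator $i$ can take a step of length $\eps$ that lowers her quorum radius by $\eps$. Her latency falls by $2\eps$ for users ahead of her and does not rise for users behind her. The step may still hurt her, because it may also lower the radius of a rival $j$ by $\eps$, and $j$ may then take some of the users behind her.

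In a general tree or quorum system it is hard to list the configurations in which every step has this side effect, and we do not try. Instead, we note that $j$'s radius can fall only if $j$ was waiting for $i$'s vote. In that case $j$ has a radius-reducing step of her own, toward $i$. On a tree, every user behind $i$'s step is ahead of $j$'s step. Since shares sum to one, what $j$ gains at such a user by stepping covers everything that the other validators lose to her when they step. The gains of all steps thus have a nonnegative sum at every user. We show that the sum is positive on an open set, so some step is profitable.

Neither assumption on $\mathcal Q$ can simply be dropped. If all singletons are quorums and $\Delta=0$, the game is Hotelling's, which has dispersed equilibria~\cite{EL75}. If validator $i$ belongs to every quorum, $\Delta=0$, and more than half of the users are at a point $y$, then she profits by leaving any other common location for $y$.

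\subsection{Markets That Are Not Trees}

\begin{theorem}\label{thm:converse}
Let $X$ be a finite network, a complete Riemannian manifold, or a convex subset of a finite-dimensional normed space, and suppose that $X$ is not a tree. Under the two-thirds rule, for every $n\ge24$, there are a full-support distribution $\nu$ with point masses and a configuration with four clusters, each of size $\lfloor n/4\rfloor$ or $\lceil n/4\rceil$, that is a strict pure equilibrium for $\Delta=0$. For networks and manifolds, it is a strict pure equilibrium for all $\Delta\in[0,\Delta_0]$, where $\Delta_0>0$ depends only on $X$.
\end{theorem}

\begin{corollary}
Let $X$ be a finite network, a complete Riemannian manifold, or a convex subset of a finite-dimensional normed space. Under the two-thirds rule, the following are equivalent.
\begin{enumerate}
\item $X$ is a tree.
\item For all $n\ge4$, all $\Delta\ge0$, and all full-support $\nu$, every pure equilibrium is co-located.
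\end{enumerate}
\end{corollary}

The four clusters sit at the corners of a rhombus. Each needs the votes of both neighboring clusters, which lie in different directions. No step approaches both neighbors at full speed, so every step slows a validator down for the users at her own corner. We do not know whether the corollary extends to all compact geodesic spaces.

\subsection{Dispersion on the Circle}

\begin{theorem}\label{thm:ring}
Let $X$ be a circle of circumference $1$ with the arc-length metric, let $\nu$ be uniform, let $\Delta\ge0$, and use the two-thirds rule. For every $k\equiv1\pmod3$ with $4\le k\le n/6$, there is a pure equilibrium with $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ validators at each of $k$ equally spaced sites. In particular, for every $n\ge24$, some pure equilibrium has a validator within distance $3/(n-18)$ of every user.
\end{theorem}

Every configuration leaves some user at distance at least $1/(2n)$ from all validators, so the order $1/n$ is optimal. Dispersion is possible because a circle has no outermost validator: every cluster can be at the midpoint of a quorum.

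\subsection{Mixed Equilibria}

\begin{proposition}\label{prop:mixed}
Let $X=[0,1]$, $n=4$, and $\Delta=0$, and use the two-thirds rule. Let $\nu$ place mass $12/25$ at each endpoint and spread the remaining $1/25$ uniformly. It is a mixed equilibrium for every validator to choose each endpoint with probability $1/2$.
\end{proposition}

In this equilibrium the validators co-locate with probability only $1/8$.

\begin{thebibliography}{99}
\bibitem{BMX26} K.~Babel, J.~Milionis, and E.~Xue. On the geographic incentives of multiple concurrent proposers. arXiv:2609.33958, 2026.
\bibitem{DT07} C.~D\"urr and N.~K. Thang. Nash equilibria in Voronoi games on graphs. In \emph{ESA}, 2007.
\bibitem{EL75} B.~C. Eaton and R.~G. Lipsey. The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition. \emph{Review of Economic Studies}, 42(1):27--49, 1975.
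\bibitem{EL93} H.~A. Eiselt and G.~Laporte. The existence of equilibria in the 3-facility Hotelling model in a tree. \emph{Transportation Science}, 27(1), 1993.
\bibitem{FS19} G.~Fournier and M.~Scarsini. Location games on networks: Existence and efficiency of equilibria. \emph{Mathematics of Operations Research}, 44(1), 2019.
\bibitem{GNR25} P.~Garimidi, J.~Neu, and M.~Resnick. Multiple concurrent proposers: Why and how. arXiv:2509.23984, 2025.
\bibitem{Hot29} H.~Hotelling. Stability in competition. \emph{Economic Journal}, 39(153):41--57, 1929.
\bibitem{MPRS26} C.~C. Moallemi, M.~M. Pai, D.~Robinson, and C.~Schlegel. The geography of (concurrent) block proposing. arXiv:2610.18812, 2026.
\bibitem{OWC26} B.~\"Oz, F.~Wu, L.~Correia, S.~Yang, B.~Mazorra, and S.~Leonardos. The price of decentralization in block building. arXiv:2606.01874, 2026.
\bibitem{YOWZ25} S.~Yang, B.~\"Oz, F.~Wu, and F.~Zhang. Geographical centralization resilience in Ethereum's block-building paradigms. arXiv:2509.21475, 2025.
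\end{thebibliography}

\appendix

\section{Market Shares}

The next lemma lets us treat sophisticated and retail users together. Let $e_i$ be the $i$-th coordinate vector, and let $\one_J=\sum_{j\in J}e_j$.

\begin{lemma}\label{lem:shares}
The following hold for every $\Delta\ge0$ and all $L,L'\in\mathbb R^n$.
\begin{enumerate}
\item[(a)] The shares $\phi_i(L)$ are nonnegative and sum to $1$. If $L_i\ge L_j$, then $\phi_i(L)\le\phi_j(L)$.
\item[(b)] Adding a constant to all coordinates does not change $\phi$. If $L'_i-L_i\le L'_j-L_j$ for all $j$, then $\phi_i(L')\ge\phi_i(L)$.
\item[(c)] If $i\notin J$ and $\eps>0$, then
\[
\phi_i(L)-\phi_i(L-\eps\one_J)\le\sum_{j\in J}\big(\phi_i(L)-\phi_i(L-\eps e_j)\big).
\]
\item[(d)] If $L_i-\delta\le\min_{j\ne i}L_j<L_i$, then $\phi_i(L-\delta e_i)>\phi_i(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for $\sigma$, and hence at each sending time.

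For (b), the first claim is clear when $\Delta=0$. When $\Delta>0$, adding a constant shifts $\tau$, and the integrand is $\Delta$-periodic in $\tau$. For the second claim we may therefore assume that $L'_i=L_i$ and $L'_j\ge L_j$ for all $j$. Delaying her rivals cannot lower $i$'s share at any sending time.

For (c), it suffices to argue at a fixed sending time. All terms on the right are nonnegative. If $i$ does not win under $L$, both sides vanish. If lowering a single coordinate $j\in J$ stops her from winning, that term alone equals her whole share. Otherwise, let $N$ be the number of winners under $L$. Lowering coordinate $j$ adds $a_j\in\{0,1\}$ winners, and lowering all of $J$ adds $\sum_ja_j$. The claim becomes $f(\sum_ja_j)\le\sum_jf(a_j)$ for $f(a)=1/N-1/(N+a)$. This holds because $f$ is concave and $f(0)=0$.

For (d), validator $i$ wins at every sending time under $L-\delta e_i$, and her share falls at none. Under $L$, she does not win if $\Delta=0$. If $\Delta>0$, her block under $L$ is later than her fastest rival's for a set of sending times of positive measure.
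\end{proof}

\section{Co-location on Trees}

In this section we prove Theorem~\ref{thm:trees}.

\subsection{Proof Overview}
Sufficiency is the triangle-inequality argument of~\cite{BMX26}. For necessity, we define a finite set of short deviations, called moves, and show that it is nonempty (Lemma~\ref{lem:exists}). We then determine how a move affects all quorum radii (Lemma~\ref{lem:effect}). Finally, we show that the total gain of all moves is nonnegative at every user (Lemma~\ref{lem:sum}) and positive on an open set (Lemma~\ref{lem:strict}).

\subsection{Proof of Theorem~\ref{thm:trees}}

\subsubsection{Sufficiency of Co-location}

\begin{lemma}\label{lem:sufficient}
If $\mathcal Q$ is intersecting and veto-free, then in any metric space every co-located configuration is a pure equilibrium.
\end{lemma}

\begin{proof}
Suppose all validators are at $z$, so that each has share $1/n$, and let $i$ relocate to $x$. The others form a quorum, so their radii remain $0$. Every quorum contains one of them, so $i$'s radius is at least $d(x,z)$. Her latency for a user at $u$ is then at least $d(u,x)+d(x,z)\ge d(u,z)$, which is the latency of each rival. By Lemma~\ref{lem:shares}(a), her share is at most $1/n$.
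\end{proof}

\subsubsection{Necessity of Co-location}

Assume the hypotheses of Theorem~\ref{thm:trees}, fix a configuration $v$ that is not co-located, and write $D_i=D_i(v)$.

Let $H$ be the union of the arcs $[v_j,v_k]$. It is a finite tree, whose vertices we take to be the validator locations and the points of degree at least three. All our deviations stay in $H$. The nearest-point projection $\pi\colon X\to H$ is continuous and onto, and
\[
d(u,x)=d(u,\pi(u))+d(\pi(u),x)\qquad\text{for all }u\in X,\ x\in H.
\]
By Lemma~\ref{lem:shares}(b), replacing each user $u$ by $\pi(u)$ changes no share. The image of $\nu$ under $\pi$ has full support in $H$. We may therefore assume that $X=H$.

A \emph{branch at $z$} is a connected component of $H\setminus\{z\}$. If $v_i\ne v_j$, let $B_{ji}$ be the branch at $v_j$ that contains $v_i$. For a validator $i$ with $D_i>0$ and a branch $B$ at $v_i$, let
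\[
O_i=\{k:d(v_i,v_k)<D_i\},\qquad F(i,B)=\{k:v_k\in B,\ d(v_i,v_k)=D_i\}.
\]
By the definition of $D_i$, the set $O_i$ is not a quorum.

\begin{definition}
A \emph{move} is a pair $(i,B)$ such that $D_i>0$, $B$ is a branch at $v_i$, and $O_i\cup F(i,B)$ is a quorum.
\end{definition}

There are finitely many moves, and one validator may have several.

\begin{lemma}\label{lem:exists}
There is at least one move.
\end{lemma}

\begin{proof}
Every leaf of $H$ is a validator location. Let $v_i$ be a leaf and $B$ its only branch. If $D_i>0$, then $O_i\cup F(i,B)$ consists of all validators within distance $D_i$ of $v_i$, so $(i,B)$ is a move.

If $D_i=0$, the validators at $v_i$ form a quorum $Z$. Choose $j$ with $v_j\ne v_i$. Since $Z$ is a quorum and every quorum meets it, $D_j=d(v_j,v_i)>0$. Hence $Z\subseteq F(j,B_{ji})$, and $(j,B_{ji})$ is a move.
\end{proof}

Let $\eps>0$ be so small that $2\eps$ is less than every edge length of $H$ and less than the gap between any two distinct numbers in $\{d(v_j,v_k):j,k\in[n]\}$. This set contains $0$ and every $D_i$, so every positive radius exceeds $2\eps$.

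To \emph{execute} a move $(i,B)$, validator $i$ relocates to the unique point $x\in B$ at distance $\eps$ from $v_i$, and everyone else stays put. We write $v'=(x,v_{-i})$ for the resulting configuration, and
\[
J(i,B)=\{j\ne i:D_j(v')<D_j\}
\]
for the set of rivals whose radii fall.

\begin{lemma}\label{lem:effect}
Let $(i,B)$ be a move.
\begin{enumerate}
\item[(a)] $D_i(v')\le D_i-\eps$, and $D_j(v')\ge D_j-\eps$ for all $j\ne i$.
\item[(b)] $D_k\le2D_i-2\eps$ for every $k\in F(i,B)$.
\item[(c)] If $j\in J(i,B)$, then $v_j\in B$, $d(v_j,v_i)=D_j$, and $(j,B_{ji})$ is a move.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k\in O_i$, then $d(v_i,v_k)\le D_i-2\eps$ by the choice of $\eps$, so $d(x,v_k)\le D_i-\eps$. If $k\in F(i,B)$, then $d(x,v_k)=D_i-\eps$. Thus the quorum $O_i\cup F(i,B)$ lies within distance $D_i-\eps$ of $x$, under both $v$ and $v'$. This gives the first claim in (a) and, by the triangle inequality, (b). The second claim in (a) holds because no distance between validators changes by more than $\eps$.

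For (c), note that $D_j>0$, and that under $v'$ all members of some quorum are at distance less than $D_j$ from $v_j$. This quorum is contained in $O_j\cup\{i\}$. Since $O_j$ is not a quorum, it contains $i$ and $i\notin O_j$. Therefore
\[
d(v_j,x)<D_j\le d(v_j,v_i).
\]
Only points of $B$ are closer to $x$ than to $v_i$, so $v_j\in B$. Moreover $0\le d(v_j,v_i)-D_j<\eps$, and the choice of $\eps$ forces $d(v_j,v_i)=D_j$. Hence $i\in F(j,B_{ji})$. Since $O_j\cup\{i\}$ is a quorum, $(j,B_{ji})$ is a move.
\end{proof}

For a user $u$, define the gain of a move and the total gain by
\[
G_{i,B}(u)=\phi_i(L(u,v'))-\phi_i(L(u,v)),\qquad \Gamma(u)=\sum_{\text{moves }(i,B)}G_{i,B}(u).
\]
Each term of $\Gamma$ refers to a separate unilateral deviation from $v$. With $L=L(u,v)$, also define
\[
g_j(u)=\phi_j(L-\eps e_j)-\phi_j(L),\qquad \ell_{ij}(u)=\phi_i(L)-\phi_i(L-\eps e_j)\quad(i\ne j).
\]
These are $j$'s gain and $i$'s loss when $j$ alone becomes faster by $\eps$. By Lemma~\ref{lem:shares}(a) and (b), they are nonnegative and
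\begin{equation}\label{eq:zerosum}
\sum_{i\ne j}\ell_{ij}(u)=g_j(u).
\end{equation}

We say that $u$ is \emph{ahead of} the move $(i,B)$ if $u\in B$ and $d(u,v_i)\ge\eps$, and \emph{behind} it otherwise. Let $A(u)$ be the set of validators who have a move that $u$ is ahead of. Let $C(u)$ be the union of the sets $J(i,B)$ over all moves that $u$ is behind.

\begin{lemma}\label{lem:sum}
For every user $u$, each $j\in C(u)$ belongs to $A(u)$ and satisfies $d(u,v_j)>D_j-\eps$. Moreover,
\[
\Gamma(u)\ge\sum_{j\in A(u)\setminus C(u)}g_j(u)\ge0.
\]
\end{lemma}

\begin{proof}
Suppose $u$ is behind $(i,B)$ and $j\in J(i,B)$. By Lemma~\ref{lem:effect}(c), $v_j\in B$, so the destination $x$ of the move lies in the interior of both $[v_j,v_i]$ and $[v_j,u]$. Thus $u\in B_{ji}$ and
\[
d(u,v_j)>d(x,v_j)=D_j-\eps>\eps.
\]
So $u$ is ahead of the move $(j,B_{ji})$. This proves the first claim.

Next, fix a move $(i,B)$ and let $L=L(u,v)$, $L'=L(u,v')$, and $J=J(i,B)$. If $u$ is ahead of the move, then $d(u,x)=d(u,v_i)-\eps$. Lemma~\ref{lem:effect}(a) gives $L'_i\le L_i-2\eps$ and $L'_j\ge L_j-\eps$ for $j\ne i$. Comparing $L'$ with $L-\eps e_i$ by Lemma~\ref{lem:shares}(b), we obtain
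\begin{equation}\label{eq:ahead}
G_{i,B}(u)\ge g_i(u).
\end{equation}
If $u$ is behind the move, we still have $L'_i\le L_i$. Also $L'_j\ge L_j-\eps$ for $j\in J$, and $L'_j\ge L_j$ for all other rivals. Lemma~\ref{lem:shares}(b) and (c) give
\begin{equation}\label{eq:behind}
G_{i,B}(u)\ge\phi_i(L-\eps\one_J)-\phi_i(L)\ge-\sum_{j\in J}\ell_{ij}(u).
\end{equation}

Now add \eqref{eq:ahead} or \eqref{eq:behind}, as appropriate, over all moves. Each term $\ell_{ij}$ appears at most once, because $j\in J(i,B)$ requires $B$ to be the branch at $v_i$ that contains $v_j$. Hence
\[
\Gamma(u)\ge\sum_{j\in A(u)}g_j(u)-\sum_{j\in C(u)}\sum_{i\ne j}\ell_{ij}(u)=\sum_{j\in A(u)\setminus C(u)}g_j(u),
\]
where the equality uses \eqref{eq:zerosum} and $C(u)\subseteq A(u)$.
\end{proof}

As in~\cite{BMX26}, we look for a strict gain just beyond the edge of a mover's market.

\begin{lemma}\label{lem:strict}
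For every sufficiently small $\eps$, we have $\Gamma>0$ on a nonempty open subset of $H$.
\end{lemma}

\begin{proof}
Fix a move $(i,B)$, which exists by Lemma~\ref{lem:exists}. Since $O_i$ is not a quorum, there is some $k\in F(i,B)$. For $t\in[0,D_i]$, let $u_t$ be the point of $[v_i,v_k]$ at distance $t$ from $v_i$, and let
\[
h(t)=L_i(u_t,v)-\min_{j\ne i}L_j(u_t,v).
\]
The function $h$ is $2$-Lipschitz and does not depend on $\eps$. Because $R_v$ is $1$-Lipschitz,
\begin{equation}\label{eq:home}
L_j(v_i,v)\ge D_i\quad\text{for all }j,
\end{equation}
so $h(0)\le0$. By Lemma~\ref{lem:effect}(b), $h(D_i)\ge2D_i-D_k>0$. Let $t_0<D_i$ be the largest zero of $h$. Then
\[
0<h(t)\le2(t-t_0)\quad\text{for }t\in(t_0,D_i].
\]

\emph{Case 1: $t_0>0$.} Take $\eps$ small enough that $\eps\le t_0$ and $t_0+2\eps\le D_i$, and let $t\in(t_0,t_0+\eps/2)$. The user $u_t$ is ahead of $(i,B)$, so $i\in A(u_t)$. Since $d(u_t,v_i)\le D_i-\eps$, Lemma~\ref{lem:sum} shows that $i\notin C(u_t)$. Since $0<h(t)<\eps$, Lemma~\ref{lem:shares}(d) shows that $g_i(u_t)>0$. By Lemma~\ref{lem:sum}, $\Gamma(u_t)>0$.

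\emph{Case 2: $t_0=0$.} Let $t\in(0,\eps)$, so that $u_t$ is behind $(i,B)$. We show that the first inequality in \eqref{eq:behind} is strict for this move. The summation in Lemma~\ref{lem:sum} then gives $\Gamma(u_t)>0$.

Let $J=J(i,B)$ and $K=L(u_t,v)-\eps\one_J$, so $K_i=D_i+t$. For a rival $j\notin J$, \eqref{eq:home} gives $K_j\ge D_i-t$. For $j\in J$, Lemma~\ref{lem:effect}(c) says that $(j,B_{ji})$ is a move with $i\in F(j,B_{ji})$. Applying Lemma~\ref{lem:effect}(b) to that move gives $L_j(v_i,v)=2D_j\ge D_i+2\eps$, and again $K_j\ge D_i-t$. Together with $h(t)>0$, this yields
\[
K_i-2t\le\min_{j\ne i}K_j<K_i.
\]
After the move, $L_i(u_t,v')\le(\eps-t)+(D_i-\eps)=K_i-2t$, and $L_j(u_t,v')\ge K_j$ for all $j\ne i$. By Lemma~\ref{lem:shares}(b) and (d),
\[
\phi_i(L(u_t,v'))\ge\phi_i(K-2te_i)>\phi_i(K),
\]
as required.

In both cases $\Gamma>0$ on an arc of positive length. Such an arc contains a nonempty open subset of the finite tree $H$.
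\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Suppose $v$ is not co-located. By Lemmas~\ref{lem:sum} and~\ref{lem:strict} and full support, for all sufficiently small $\eps$,
\[
\sum_{\text{moves }(i,B)}\big(M_i(v')-M_i(v)\big)=\int\Gamma\,\mathrm d\nu>0.
\]
Some move is therefore strictly profitable, which proves the first part. The second part follows from the first and Lemma~\ref{lem:sufficient}.
\end{proof}

\section{Markets That Are Not Trees}

In this section we prove Theorem~\ref{thm:converse}. From here on we use the two-thirds rule, so $m=\lfloor2n/3\rfloor+1$.

\subsection{Proof Overview}
We choose cluster sizes so that no single validator can change the function $R_v$. We then give a geometric condition on four sites that makes them an equilibrium (Lemma~\ref{lem:anchored}), and find such sites in each class of spaces (Lemma~\ref{lem:rhombi}).

\begin{lemma}\label{lem:rigid}
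Let $v$ place all validators on a finite set $P$ of sites, and let $\rho(x)$ be the $q$-th smallest of the distances from $x$ to the sites. Suppose that every closed ball with at least $q$ sites contains at least $m+1$ validators, and every other closed ball contains at most $m-2$. Then $R_{v'}=\rho$ for every $v'$ that differs from $v$ in at most one coordinate.
\end{lemma}

\begin{proof}
One relocation changes the number of validators in a ball by at most one. So under $v'$, a closed ball contains a quorum exactly when it contains at least $q$ sites.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{definition}
A \emph{rhombus} of side $s>0$ consists of points $p_a$, $a\in\mathbb Z_4$, with $d(p_a,p_{a+1})=s\le d(p_a,p_{a+2})$ for all $a$. Let $\rho(x)$ be the third smallest of the distances $d(x,p_a)$, so that $\rho(p_a)=s$, and let
\[
E_a(x)=d(p_a,x)+\rho(x)-s.
\]
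The rhombus is \emph{anchored} if $E_a(x)>0$ for all $a$ and all $x\ne p_a$. For $\kappa\in(0,1]$, it is \emph{$\kappa$-anchored} if $E_a(x)\ge\kappa\,d(p_a,x)$ for all $a$ and $x$.
\end{definition}

\begin{lemma}\label{lem:anchored}
Let $n\ge24$, and let $v$ place $n_a\in\{\lfloor n/4\rfloor,\lceil n/4\rceil\}$ validators at corner $p_a$ of a rhombus of side $s$. Let $\nu_0$ be any probability measure on $X$, and let
\[
\nu=(1-\eta)\sum_a\frac{n_a}{n}\,\delta_{p_a}+\eta\,\nu_0.
\]
Then $v$ is a strict pure equilibrium in each of the following cases.
\begin{enumerate}
\item The rhombus is anchored, $\Delta=0$, and $0<\eta\le1/(2n^2)$.
\item The rhombus is $\kappa$-anchored, $0<\Delta\le\kappa s/2$, and $0<\eta\le\kappa/(2n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any three corners hold at least $\lfloor3n/4\rfloor\ge\lfloor2n/3\rfloor+2=m+1$ validators. Any two hold at most $n/2+3/2\le2n/3-2<m-2$. By Lemma~\ref{lem:rigid}, both before and after a unilateral deviation, a validator at $x$ has radius $\rho(x)$ and offers latency $s+E_b(x)$ to the users at $p_b$. Every corner stays occupied, so these users can always obtain latency $s$.

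Call $x$ \emph{competitive at $b$} if $x=p_b$ (in case 1) or if $E_b(x)<\Delta$ (in case 2). A validator whose location is not competitive at $b$ wins no transaction from $p_b$. A location that is competitive at $b$ is at distance less than $s/2$ from $p_b$, so no location is competitive at two corners. In particular, under $v$ each validator receives exactly $(1-\eta)/n$ from the first term of $\nu$.

Let a validator relocate from $p_a$ to $x\ne p_a$. Suppose first that $x$ is not competitive at $a$. It is competitive at no more than one other corner $b$, where her share is at most $1/(n_b+1)$ by Lemma~\ref{lem:shares}(a). On the first term of $\nu$, she therefore loses either all of $(1-\eta)/n$ or at least
\[
(1-\eta)\left(\frac1n-\frac{n_b}{n(n_b+1)}\right)\ge\frac{1-\eta}{n^2}.
\]
Both amounts exceed $\eta$, which is the most she can gain on the second term.

Suppose now that $x$ is competitive at $a$. Then we are in case 2. Let $t=d(p_a,x)>0$. For users at $p_a$, she misses the earliest block at a fraction $E_a(x)/\Delta\ge\kappa t/\Delta$ of sending times, and her share at the other times is unchanged. She thus loses at least $(1-\eta)\kappa t/(n\Delta)$ on the first term. For any user, her latency changes by at most $2t$ and her rivals' latencies do not change. Her block therefore changes at no more than a fraction $2t/\Delta$ of sending times, so she gains at most $2\eta t/\Delta$ on the second term. Since $2\eta\le\kappa/n^2<(1-\eta)\kappa/n$, she is strictly worse off.
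\end{proof}

\begin{lemma}\label{lem:rhombi}
\leavevmode
\begin{enumerate}
\item[(a)] A finite network with a cycle contains a $1$-anchored rhombus.
\item[(b)] A complete Riemannian manifold of dimension at least two contains a $\kappa$-anchored rhombus for some $\kappa>0$.
\item[(c)] A convex set of dimension at least two in a finite-dimensional normed space contains an anchored rhombus.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a shortest cycle, of length $4s$. Each of its arcs of length at most $2s$ is a shortest path, since the union of the arc and a shorter path with the same endpoints would contain a shorter cycle. Four equally spaced points on the cycle thus form a rhombus with diagonals $2s$. Any three corners include an opposite pair, so $\rho(x)\ge s$ for every $x\in X$. Hence $E_a(x)\ge d(p_a,x)$.

(b) Fix $o\in X$ and identify a two-dimensional subspace of its tangent space with the Euclidean plane. As $t\to0^+$,
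\[
d_t(y,z):=d\big(\exp_o(ty),\exp_o(tz)\big)/t\ \longrightarrow\ |y-z|
\]
uniformly on bounded sets. Let $y_\pm=(\pm1,0)$. The map $z\mapsto(|z-y_+|,|z-y_-|)$ is a local diffeomorphism at each of $(0,\pm1)$, where it takes the value $(\sqrt2,\sqrt2)$. The Brouwer degree is stable under uniformly small perturbations. So for small $t$, the map $z\mapsto(d_t(z,y_+),d_t(z,y_-))$ takes the same value at points $z_\pm$ within $1/10$ of $(0,\pm1)$. The images of $y_+,z_+,y_-,z_-$ under $\exp_o(t\,\cdot)$ form a rhombus of side $s=\sqrt2\,t$ whose diagonals are at least $(1.8-o(1))t>s$. We take $t$ so small that $s$ is also less than the injectivity radius at each corner.

Fix a corner $p=p_a$ with neighbors $q$ and $q'$. Since the diagonals are strictly longer than $s$, for $x$ near $p$ we have
\[
\rho(x)=\max\{d(x,q),d(x,q')\}\ge\tfrac12\big(d(x,q)+d(x,q')\big).
\]
Both distance functions are smooth near $p$, with unit gradients. Their gradients at $p$ differ, because two geodesics of length $s$ with the same initial velocity have the same endpoint. The gradient of their average therefore has norm less than $1$ near $p$. It follows that there are $\kappa_0,r_0>0$ with $E_a(x)\ge\kappa_0d(p,x)$ whenever $d(p,x)\le r_0$.

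Since $\rho$ is $1$-Lipschitz, $E_a$ is nondecreasing along shortest paths that start at $p$. So $E_a(x)\ge\kappa_0r_0$ when $d(p,x)\ge r_0$. Also $E_a(x)\ge d(p,x)/2$ when $d(p,x)\ge2s$. The constant $\min\{\kappa_0,\kappa_0r_0/(2s),1/2\}$ thus works at this corner, and we take the smallest of the four constants.

(c) Passing to its affine hull, we may assume that the convex set has nonempty interior. By scaling and translation, it is enough to find an anchored rhombus in the whole normed space, which has dimension $N\ge2$.

We use Auerbach's classical choice of basis. Choose $b_1,\dots,b_N$ in the unit ball to maximize $|\det(b_1,\dots,b_N)|$. This function is convex in each argument, so we may take every $b_j$ to be an extreme point of the ball. If $x=\sum_jc_jb_j\ne0$, replacing $b_j$ by $x/\|x\|$ multiplies the determinant by $c_j/\|x\|$. Maximality gives
\begin{equation}\label{eq:auerbach}
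\Big\|\sum_jc_jb_j\Big\|\ge\max_j|c_j|.
\end{equation}
Hence $0,b_1,b_1+b_2,b_2$ form a rhombus of side $1$.

Translate any corner to the origin. The other three are then $y$, $z$, and $y+z$, where $y=\pm b_1$ and $z=\pm b_2$. Suppose $\|x\|+\rho(x)\le1$. We must show that $x=0$. The closed ball of radius $\rho(x)$ about $x$ contains at least two of these three corners. After exchanging $y$ and $z$ if necessary, it contains $y$ and some $w\in\{z,y+z\}$. The first fact gives $\|x\|+\|y-x\|=1$. As $y$ is an extreme point of the unit ball, $x$ must be a multiple of $y$. Then \eqref{eq:auerbach} gives $\rho(x)\ge\|w-x\|\ge1$, so $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
A finite network that is not a tree has a cycle. A complete manifold of dimension at most one is a point, a line, or a circle; the first two are trees and the last is a finite network. A convex set of dimension at most one is a tree. Lemma~\ref{lem:rhombi} therefore covers every space in the theorem. Each of them is separable and so carries a full-support probability measure $\nu_0$. Apply Lemma~\ref{lem:anchored}, with $\eta=1/(2n^2)$ for convex sets, and with $\eta=\kappa/(2n^2)$ and $\Delta_0=\kappa s/2$ for networks and manifolds.
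\end{proof}

\section{Dispersion on the Circle}

\subsection{Proof Overview}
Lemma~\ref{lem:rigid} lets us treat the quorum radius as a fixed function of location. As in the fixed-attester model of~\cite{BMX26}, every location is then dominated by the nearest quorum midpoint. Here these midpoints are the occupied sites themselves. It remains to distribute the validators so evenly that no one wants to change sites.

\subsection{Proof of Theorem~\ref{thm:ring}}

\begin{proof}
Write $k=3r+1$. Let $P$ consist of the sites $p_a=a/k$ for $a\in\mathbb Z_k$, and place
\[
n_a=\lfloor(a+1)n/k\rfloor-\lfloor an/k\rfloor\ge6
\]
validators at $p_a$. Call a set of consecutive sites a \emph{run}, and let $n(W)$ be the number of validators on a run $W$. The sum telescopes, so
\begin{equation}\label{eq:balanced}
n(W)\in\big\{\lfloor|W|n/k\rfloor,\ \lceil|W|n/k\rceil\big\}.
\end{equation}
Since $n\ge6k$,
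\[
\frac{(2r+1)n}{k}=\frac{2n}3+\frac n{3k}\ge\frac{2n}3+2,\qquad\frac{2rn}{k}=\frac{2n}3-\frac{2n}{3k}\le\frac{2n}3-4.
\]
So a run of $2r+1$ sites holds at least $m+1$ validators, and a run of $2r$ sites holds at most $m-2$. The sites in any closed ball form a run, and Lemma~\ref{lem:rigid} applies with $q=2r+1$.

Let $x\in X$, let $p$ be a nearest site, and let $t=d(x,p)$. The $2r+1$ smallest distances from $x$ to the sites are $t$ and $j/k\pm t$ for $j=1,\dots,r$. Hence $\rho(x)=r/k+t$, and for every user $u$,
\[
d(u,x)+\rho(x)\ge d(u,p)+r/k=d(u,p)+\rho(p).
\]
A deviator does not affect her rivals' latencies. By Lemma~\ref{lem:shares}(b), she does at least as well at $p$ as at $x$. It therefore suffices to consider a relocation from a site $p_a$ to another site $p_b$.

Before and after this relocation, every site is occupied and every radius is $r/k$. For each transaction, the set of sites whose validators win it is therefore unchanged. This set consists of all sites within some distance of the user, so it is a run. The uniform distribution is invariant under rotation, so the probability that this set is a given run of size $j<k$ is a number $\beta_j$ that depends only on $j$.

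Runs that contain both or neither of $p_a$ and $p_b$ give the deviator the same share as before. Her market share thus changes by
\[
\sum_{j=1}^{k-1}\beta_j\Bigg(\sum_{\substack{|W|=j\\p_b\in W,\ p_a\notin W}}\frac1{n(W)+1}\ -\sum_{\substack{|W|=j\\p_a\in W,\ p_b\notin W}}\frac1{n(W)}\Bigg),
\]
where $W$ ranges over runs. Every site lies in exactly $j$ runs of size $j$, so the two inner sums have equally many terms. By \eqref{eq:balanced}, each term of the first is at most each term of the second. The change is nonpositive, and the configuration is an equilibrium.

For $n\ge24$, the largest admissible $k$ exceeds $n/6-3$. Every user is then within $1/(2k)<3/(n-18)$ of a site.
\end{proof}

\section{Mixed Equilibria}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Here $m=3$. By symmetry among the validators and under reflection of the interval, each endpoint yields expected share $1/4$. Consider a deviation to $x\in(0,1)$. We compute the deviator's share of the two point masses.

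With probability $1/4$, her three rivals choose the same endpoint, say $0$. Their radii are $0$ and hers is $x$. She wins no users at $0$, and all four validators tie for the users at $1$. She receives $1/8$ of the combined mass.

With probability $3/4$, two rivals choose one endpoint, say $0$, and the third chooses the other. The validators at $0,0,x,1$ have radii $x,x,x,1$. Their latencies are $x,x,2x,2$ for the users at $0$, and $1+x,1+x,1,1$ for the users at $1$. She receives $1/4$ of the combined mass.

Neither fraction depends on $x$, so the reflected cases give the same values. Even if she also won every uniformly distributed user, her expected share would be at most
\[
\frac{24}{25}\left(\frac14\cdot\frac18+\frac34\cdot\frac14\right)+\frac1{25}=\frac14.\qedhere
\]
\end{proof}

\end{document}
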